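\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sfP}{\mathsf P}
\newcommand{\sfk}{\mathsf k}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{As}[Th]{Assumption}

\title{Learning a Schr\"odinger bridge is as easy as learning its target}
\author{Claude}
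\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Schr\"odinger bridges from Gaussian noise to a target distribution on $\R^D$ and prove a reverse data-processing inequality for them. The Kullback--Leibler divergence between two bridges is at most $1+600s/\eps$ times the divergence between their targets. Here $\eps>0$ is the temperature of the reference process and $s$ measures the spread of the second target. The first target is arbitrary, and neither target needs a density or a connected support. The spread is unaffected by the ambient dimension when isotropic Gaussian noise is added to the data. Conversely, an inequality of this kind holds only for sub-Gaussian targets, and the order $1/\eps$ is optimal for every nondegenerate one. A Hellinger version shows that the minimax risks of bridge estimation and density estimation agree, up to the same factor, over every class of bounded spread. As an application, we estimate the whole bridge to noisy data on an unknown nonlinear low-dimensional set, at any time horizon and without early stopping. The estimate remains consistent when $D$ grows almost as fast as the sample size $n$. For piecewise polynomial sets, its dependence on $n$, $D$, and $\eps$ is minimax optimal up to logarithms.
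\end{abstract}

\section{Introduction}

Schr\"odinger bridges turn noise into data in finite time, which has made them a popular basis for generative models \cite{debortoli21,korotin24}. One fixes a reference process
\begin{equation}
\label{eq:base}
\dd X^0_t=-bX^0_t\,\dd t+\sqrt\gamma\,\dd W_t,\qquad 0<t<T,\qquad b\ge0,\ \gamma>0,
\end{equation}
and looks for the closest process, in relative entropy, that starts from $\mu=\cN(0,I_D)$ and ends at the data distribution $\rho$. The solution $\sfP^\rho$ is Doob's transform of \eqref{eq:base} by a Schr\"odinger potential \cite{leonard14}. The joint law of its endpoints depends on the reference process through one number, the temperature
\[
\eps=\gamma\sinh(bT)/b\qquad(\eps=\gamma T\text{ if }b=0).
\]
For large $\eps$ the endpoints are almost independent. For small $\eps$ their law is close to an optimal transport plan.

In a denoising diffusion model, the relative entropy between two exact reverse processes equals the relative entropy between their data distributions. Any structure that helps to estimate the distribution therefore helps to estimate the process. A Schr\"odinger potential, in contrast, solves a nonlinear integral equation, which need not preserve the structure of $\rho$ and may amplify errors. We determine the size of this amplification. It turns out to be small enough to transfer results on density estimation to bridges without any analysis of the potential.

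\paragraph{Related work.}
Empirical risk minimizers over classes of potentials were studied in \cite{korotin24,puchkin25,belomestny26}. The plug-in estimate of Pooladian and Niles-Weed \cite{pooladian25} has squared total variation error of order $n^{-1/2}$ and needs early stopping. Rigollet and Stromme \cite{rigollet25} obtain $1/n$ rates for bounded marginals, with constants exponential in $1/\eps$. When both marginals are arbitrary laws on a cube, estimation of the coupling density suffers from the curse of dimensionality \cite{leung26}.

Our starting point is the work of Patarusau, Puchkin, and Yakovlev \cite{ppy26}. For noisy data on a \emph{linear} subspace, they factorize the potential, approximate it by a neural network, and estimate the \emph{terminal density} with error $\widetilde{\mathcal O}(D^2/n)$. They assume $bT\gtrsim D$, so that $\eps$ is exponentially large in the dimension. They leave open unions of affine spaces, nonlinear supports, and lower bounds. In the nonlinear case, which has been studied for score matching \cite{yakovlev25}, the potential no longer factorizes.

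\paragraph{Stability with respect to the target.}
Bridges depend continuously on their marginals \cite{ghosal22}, and H\"older estimates in Wasserstein distances are known \cite{eckstein22}. For compactly supported marginals, Delalande \cite{delalande22} and Chizat, Delalande, and Va\v{s}kevi\v{c}ius \cite{chizat24} derive strong concavity of the semi-dual problem from the Pr\'ekopa--Leindler inequality. The result closest to ours is due to Chiarini, Conforti, Greco, and Tamanini \cite[Theorem 1.1]{chiarini24}. It bounds $\KL(\sfP^{\rho'},\sfP^\rho)-\KL(\rho',\rho)$ by a multiple of $W_2^2(\rho',\rho)$. This gives a bound linear in $\KL(\rho',\rho)$ when $\rho$ satisfies Talagrand's inequality. That inequality fails for targets with separated components. Even for a mixture of two Gaussians of variance $\sigma^2$ at distance $R$, its constant is exponential in $R^2/\sigma^2$. For this mixture our constant is of order $1+(R+\sigma)/\eps$.

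\paragraph{Contributions.}
All results hold for every $\eps>0$.
\begin{itemize}
\item We prove that $\KL(\sfP^{\rho'},\sfP^\rho)\le(1+600s/\eps)\KL(\rho',\rho)$ for every $\rho$ of spread at most $s$ and every $\rho'$ (Theorem \ref{th:kl}). In the Hellinger distance, the source can be perturbed as well (Theorem \ref{th:hel}).
\item We show that the best constant in this inequality is finite if and only if $\rho$ is sub-Gaussian. In a fixed dimension we find its order for every target (Theorem \ref{th:converse}).
\item We reduce estimation of bridges and potentials to density estimation (Corollary \ref{co:equiv}). We then derive upper and lower bounds for nonlinear low-dimensional data, including unions of affine spaces (Theorem \ref{th:rates}).
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\Pi(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$, and $W_2$ for the quadratic Wasserstein distance. We put $\KL(\alpha,\beta)=\int\log(\dd\alpha/\dd\beta)\,\dd\alpha$ and $H^2(\alpha,\beta)=\int(\sqrt{\dd\alpha}-\sqrt{\dd\beta})^2$, so that $H^2\le\KL$. The law $\cN(0,\sigma^2I_D)$ is denoted by $\mu_\sigma$, with $\mu_0=\delta_0$. The norm $\|\zeta\|_{\psi_2}$ of a random variable is the infimum of $t>0$ with $\E e^{\zeta^2/t^2}\le2$. For a vector, $\|Y\|_{\psi_2}=\sup_{\|v\|=1}\|v^\top Y\|_{\psi_2}$. Constants hidden in $\lesssim$ are absolute.

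\paragraph{Paper structure.}
Section \ref{sec:setup} poses two questions and Section \ref{sec:main} answers them. Section \ref{sec:ext} gives an extension and lists open problems. Section \ref{sec:insights} states the three key lemmata. Complete proofs are in the appendix.

\section{Problem setup}
\label{sec:setup}

The transition density of \eqref{eq:base} over time $T$ is the product of $e^{x^\top y/\eps}$, a function of $x$, and a function of $y$. We use the following result of Ghosal, Nutz, and Bernton \cite[Theorems 1.3, 1.4 and Corollary 2.6]{ghosal22}. For any probability measures $\alpha$ and $\rho$ on $\R^D$, there is exactly one $\pi^{\alpha,\rho}\in\Pi(\alpha,\rho)$ whose density with respect to $\alpha\otimes\rho$ has the form $f_0(x)f_1(y)e^{x^\top y/\eps}$ with positive $f_0,f_1$. Moreover, the map $(\alpha,\rho)\mapsto\pi^{\alpha,\rho}$ is weakly continuous.

The bridge $\sfP^{\alpha,\rho}$ is obtained by drawing the endpoints from $\pi^{\alpha,\rho}$ and joining them by the pinned reference process. Since the second step is common to all bridges, the $\KL$ and Hellinger divergences between bridges equal those between their couplings. We omit the superscript $\alpha$ when $\alpha=\mu$.

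The coupling $\pi^\rho$ disintegrates as $\mu(\dd x)\sfk_x(\dd y)$, where
\begin{equation}
\label{eq:kernel}
\sfk_x(\dd y)=e^{x^\top y/\eps-\phi(x)}\,\nu(\dd y),\qquad \phi(x)=\log\int e^{x^\top y/\eps}\,\nu(\dd y).
\end{equation}
The measure $\nu$ is unique up to a constant factor. It differs from the usual right Schr\"odinger potential by a fixed Gaussian weight, and we call it the potential. The function $\phi$ is convex and finite almost everywhere, hence finite and smooth everywhere. Its gradient is $m/\eps$, where $m(x)=\int y\,\sfk_x(\dd y)$.

Conversely, any coupling $\alpha(\dd x)\sfk_x(\dd y)$ with a kernel of the form \eqref{eq:kernel} is the Schr\"odinger coupling of its own marginals. Thus \emph{every learned potential defines an exact bridge to a wrong target}. If $u^\rho$ denotes the drift of $\sfP^\rho$, Girsanov's theorem gives
\begin{equation}
\label{eq:girsanov}
\KL(\sfP^{\rho'},\sfP^\rho)=\frac1{2\gamma}\int_0^T\E_{\sfP^{\rho'}}\|u^{\rho'}(X_t,t)-u^\rho(X_t,t)\|^2\,\dd t.
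\end{equation}
By data processing, this quantity is at least $\KL(\rho',\rho)$. The likelihood-based guarantees of \cite{puchkin25,ppy26} concern the smaller quantity. Let $K(\rho)\in[1,\infty]$ be the least constant such that
\[
\KL(\sfP^{\rho'},\sfP^\rho)\le K(\rho)\,\KL(\rho',\rho)\qquad\text{for all probability measures }\rho'.
\]
\begin{quote}
\emph{\textbf{Q1}: For which targets is $K(\rho)$ finite, and how does it depend on $\eps$ and $D$?}
\end{quote}
Suppose now that $\rho$ is known only through i.i.d.\ samples $Y_1,\dots,Y_n$.
\begin{quote}
\emph{\textbf{Q2}: Can the whole bridge be estimated without the curse of dimensionality when the data lie near an unknown nonlinear low-dimensional set and the time horizon is arbitrary?}
\end{quote}

\section{Main results}
\label{sec:main}

We measure the size of a target in a way that charges little for Gaussian noise.

\begin{Def}
\label{def:spread}
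A probability measure $\rho$ on $\R^D$ has spread at most $s$, written $\rho\in\cS(s)$, if there are $z\in\R^D$ and $\sigma\in[0,s]$ such that
\begin{equation}
\label{eq:spread}
W_2\big(\beta,\cN(z,\sigma^2I_D)\big)\le s\sqrt{1+\KL(\beta,\rho)}\qquad\text{whenever }\KL(\beta,\rho)<\infty.
\end{equation}
\end{Def}

Because of the additive constant under the root, \eqref{eq:spread} does not constrain $\rho$ at scales below $s$. The condition is easy to check.

\begin{Lem}
\label{lem:spread}
Let $Y\sim\rho\in\cS(s)$.
\begin{enumerate}
\item[(i)] If $\E e^{\|Y'-Y\|^2/\tau^2}\le2$, then the law of $Y'$ belongs to $\cS(s+\tau)$.
\item[(ii)] If $\rho'\ll\rho$ and $\int(\dd\rho'/\dd\rho)^2\dd\rho\le12$, then $\rho'\in\cS(2s)$.
\end{enumerate}
\end{Lem}

Talagrand's inequality gives $\mu_\sigma\in\cS(\sqrt2\sigma)$. By (i), the law of
\[
Y=Z+\sigma\xi,\qquad \xi\sim\cN(0,I_D),\qquad \E e^{\|Z\|^2/\tau^2}\le2,
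\]
has spread at most $\tau+\sqrt2\sigma$, although the noise has length about $\sigma\sqrt D$. Here $Z$ and $\xi$ may be dependent and $\sigma$ may be zero. This covers the subspace model of \cite{ppy26}, the nonlinear model of \cite{yakovlev25}, and all bounded targets. From now on we write
\[
\kappa(s)=1+600\,s/\eps.
\]

\begin{Th}[reverse data processing]
\label{th:kl}
Let $\rho\in\cS(s)$. Then, for every probability measure $\rho'$ on $\R^D$,
\[
\KL(\rho',\rho)\le\KL(\sfP^{\rho'},\sfP^\rho)\le\kappa(s)\,\KL(\rho',\rho).
\]
\end{Th}

In applications one can take $\rho$ to be the fitted model and $\rho'$ the data distribution. In view of \eqref{eq:girsanov}, the theorem then bounds the drift error on the whole interval $[0,T]$ by the excess log-loss, with no assumption on the data. The next result applies when only the data distribution is known to have bounded spread. It puts no restriction on the learned potential.

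\begin{Th}
\label{th:hel}
Let $\rho\in\cS(s)$. Then, for all probability measures $\alpha$ and $\rho'$ on $\R^D$,
\[
H(\sfP^{\alpha,\rho'},\sfP^\rho)\le16\sqrt{\kappa(s)}\,\big(H(\alpha,\mu)+H(\rho',\rho)\big).
\]
\end{Th}

Both theorems are proved in Appendix \ref{app:stability}. The following converse completes the answer to Q1.

\begin{Th}
\label{th:converse}
Let $Y\sim\rho$ be any random vector in $\R^D$. Then $K(\rho)<\infty$ if and only if $Y$ is sub-Gaussian. In this case,
\begin{equation}
\label{eq:mgf}
\log\E e^{v^\top(Y-\E Y)}\le\tfrac23K(\rho)^2\eps^2\|v\|^2\qquad\text{for all }v\in\R^D,
\end{equation}
and
\begin{equation}
\label{eq:twosided}
1+\frac{\|Y-\E Y\|_{\psi_2}}{\eps}\lesssim K(\rho)\lesssim1+\frac{\sqrt D\,\|Y-\E Y\|_{\psi_2}}{\eps}.
\end{equation}
Isotropic Gaussians attain the lower bound. For every even $D$ and every $\eps\le1$, some target attains the upper bound.
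\end{Th}

The proof is in Appendix \ref{app:converse}. It uses the dual form of the inequality:
\begin{equation}
\label{eq:dual}
\E\log\E\big[e^{g(Y)}\mid X\big]\ge K\log\E e^{g(Y)/K},\qquad (X,Y)\sim\pi^\rho,\quad K=K(\rho).
\end{equation}
For Gaussian $\rho$, this is Borell's reverse hypercontractivity \cite{borell82} with exponents $0$ and $1/K$. Our results extend this case of Borell's inequality to the Schr\"odinger coupling of every sub-Gaussian target, and show that it holds for no other target.

We turn to statistical consequences.

\begin{Co}
\label{co:equiv}
(i) For every class $\cP\subset\cS(s)$ and every $n$,
\[
\inf_{\widehat\rho}\sup_{\rho\in\cP}\E H^2(\widehat\rho,\rho)\le\inf_{\widehat\sfP}\sup_{\rho\in\cP}\E H^2(\widehat\sfP,\sfP^\rho)\le256\,\kappa(s)\inf_{\widehat\rho}\sup_{\rho\in\cP}\E H^2(\widehat\rho,\rho),
\]
where $\widehat\rho$ and $\widehat\sfP$ range over probability-valued estimates based on $Y_1,\dots,Y_n$.

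(ii) Let $\rho\in\cS(s)$, let $\rho'$ be arbitrary, and let $\nu,\nu'$ be their potentials. If $e^g$ is the density of the absolutely continuous part of $\nu'$ with respect to $\nu$, then
\[
\inf_{c\in\R}\int\min\{1,(g-c)^2\}\,\dd\rho\lesssim\kappa(s)^2H^2(\rho',\rho).
\]
\end{Co}

In particular, any bound on the terminal error of a neural potential, such as that of \cite{ppy26}, also bounds the error of its path measure and of its log-potential. We now answer Q2 in the following model.

\begin{As}
\label{as:model}
We have $Y=Z+\sigma\xi$, where $Z$ and $\xi\sim\cN(0,I_D)$ are independent, $\|Z\|\le R$, and $0<\sigma_{\min}\le\sigma\le R$. The vector $Z$ takes values in a union of at most $N$ Borel sets, called cells, of diameter at most $2\sigma$.
\end{As}

Let $\cP$ be the class of all such targets. For integers $d,p\ge1$, let $\cP_{d,p}$ be the subclass in which each cell lies in the image of a polynomial map $\R^d\to\R^D$ of degree at most $p$. The cells, the maps, the law of $Z$, and $\sigma$ are unknown. The estimates may use $N,R,\sigma_{\min},d$, and $p$.

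The number $N$ is governed by the intrinsic dimension. For the image of $[0,1]^d$ under a $\Lambda$-Lipschitz map, one can take $N=\lceil\Lambda\sqrt d/\sigma_{\min}\rceil^d$. Data on a union of $J$ affine spaces of dimension $d$ belong to $\cP_{d,1}$ with $N=\lceil J(3R/\sigma_{\min})^d\rceil$. Spline surfaces and images of ReLU generators with a $d$-dimensional input are covered by $\cP_{d,p}$ too.

\begin{Th}
\label{th:rates}
Put $L=\log(enR/\sigma_{\min})$. In (i) and (ii), assume that $n\ge8NDL$.
\begin{enumerate}
\item[(i)] There is an estimate $\widehat\rho$ such that
\[
\sup_{\rho\in\cP}\E\,\KL(\sfP^\rho,\sfP^{\widehat\rho})\lesssim\Big(1+\frac R\eps\Big)\sqrt{\frac{NDL}n}.
\]
\item[(ii)] There is an estimate $\widehat\rho$ such that
\[
\sup_{\rho\in\cP_{d,p}}\E\,\KL(\sfP^\rho,\sfP^{\widehat\rho})\lesssim\Big(1+\frac R\eps\Big)\frac{NDL\,(3p\log n)^d}n.
\]
\item[(iii)] For every $n$ and every estimate $\widehat\sfP$,
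\[
\sup_{\rho\in\cP_{d,p}}\E H^2(\sfP^\rho,\widehat\sfP)\gtrsim\min\Big\{1,\Big(1+\frac R\eps\Big)\frac Dn\Big\}.
\]
\end{enumerate}
\end{Th}

The proof is in Appendix \ref{app:rates}. Its density estimation part uses standard tools, and the passage to bridges is Theorem \ref{th:kl}. With the other parameters fixed, $D=o(n/\log n)$ suffices for consistency and $D=o(n)$ is necessary. For fixed $N,d,p$, the bounds (ii) and (iii) match up to logarithms as long as $(1+R/\eps)D\le n$. In comparison with \cite{ppy26}, the support may be nonlinear, the loss concerns the whole path, and the factor $D^2$ becomes $D$. No condition is imposed on $bT$ or on the potential. On the other hand, Assumption \ref{as:model} takes $Z$ bounded, and our estimate is not a neural network.

\section{Extensions and future directions}
\label{sec:ext}

The spread of a product of many factors can be of order $\sqrt D$. For the factorizable targets considered in \cite[Section 4]{ppy26}, this loss can be avoided.

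\begin{Lem}
\label{lem:tensor}
Let $\rho=\rho_1\otimes\dots\otimes\rho_J$ with respect to an orthogonal decomposition of $\R^D$. Then $K(\rho)\le\max_jK(\rho_j)$. In particular, $K(\rho)\le\kappa(s)$ if each factor has spread at most $s$.
\end{Lem}

The competitor $\rho'$ need not be a product. The proof is in Appendix \ref{app:tensor}.

Several questions are not settled here. Our results concern sample complexity, and we make no claim about running time or network size. We do not prove that the rate in Theorem \ref{th:rates}(i), or the dependence on $N$, is optimal. Finally, it would be interesting to find a geometric quantity that is equivalent to $K(\rho)$ with constants independent of $D$.

\section{Proof insights}
\label{sec:insights}

By weak continuity, it suffices to treat targets on a finite set $S\subset\R^D$. The potential is then a vector $\theta\in\R^S$, and
\begin{equation}
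\label{eq:softmax}
\sfk_x(y)=\exp\{\theta_y+x^\top y/\eps-\phi_\theta(x)\},\qquad y\in S.
\end{equation}
Write $\pi_\theta=\mu(\dd x)\sfk_x(\dd y)$, let $\rho_\theta$ be its second marginal, and put $\Phi(\theta)=\int\phi_\theta\,\dd\mu$. Differentiation under the integral gives
\begin{equation}
\label{eq:hess}
\nabla\Phi(\theta)=\rho_\theta,\qquad g^\top\nabla^2\Phi(\theta)g=\cE_\theta(g):=\int\Var_{\sfk_x}(g)\,\mu(\dd x).
\end{equation}
The form $\cE_\theta$ vanishes only on constants. Together with existence and uniqueness of the coupling, this shows that $\theta\mapsto\rho_\theta$ is a diffeomorphism from $\R^S$ modulo constants onto the open simplex.

The first lemma compares the conditional mean with that of the Gaussian bridge. Given $\sigma\ge0$, define $r\in[0,1)$ and $a\in[0,\sigma]$ by
\begin{equation}
\label{eq:r}
\frac r{1-r^2}=\frac\sigma\eps,\qquad a=r\sigma.
\end{equation}

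\begin{Lem}
\label{lem:mean}
Let $\sfk$ be a kernel \eqref{eq:softmax} with mean $m(x)$. Let $\ell=\KL(\alpha,\mu)<\infty$, and let $\beta$ be the second marginal of $\alpha(\dd x)\sfk_x(\dd y)$. Then
\[
\Big(\int\|m(x)-ax\|^2\alpha(\dd x)\Big)^{1/2}\le3W_2(\beta,\mu_\sigma)+2\sigma\sqrt{2\ell}.
\]
\end{Lem}

For $\alpha=\mu$, this bound and the gluing argument behind it go back to Divol, Niles-Weed, and Pooladian \cite{divol25}. We need it for a source $\alpha$ that depends on a test function. It removes the factor $\sqrt D$ caused by the noise and leads to a spectral gap.

\begin{Lem}
\label{lem:gap}
If $\rho_\theta\in\cS(s)$, then $\Var_{\rho_\theta}(g)\le(1+19s/\eps)\,\cE_\theta(g)$ for all $g\in\R^S$.
\end{Lem}

This is a dimension-free counterpart of the strong concavity bounds of \cite{delalande22,chizat24}. The proof uses the $L^2$ duality method based on Bochner's formula, as in \cite{cfm04}. The matrix $\nabla m$ can be very large between the modes of the target. An integration by parts replaces it by $m(x)-ax$, which Lemma \ref{lem:mean} controls.

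Integrating Lemma \ref{lem:gap} along a segment proves Theorem \ref{th:kl} when $\dd\rho'/\dd\rho$ has a bounded second moment. A transport construction proves it when $\KL(\rho',\rho)\gtrsim1$. We join these cases by cutting the density $\dd\rho'/\dd\rho$ at the level $1/\KL(\rho',\rho)$. Truncation of densities was used for Talagrand's inequality by Cattiaux and Guillin \cite{cattiaux06}.

For Theorem \ref{th:hel}, we lower the competing potential until its target is dominated by the true one.

\begin{Lem}
\label{lem:obstacle}
Let $\rho$ have support $S$ and let $\theta\in\R^S$. There is $\bar\theta\in\R^S$ such that $\rho_{\bar\theta}\le4\rho$ and $H^2(\pi_{\bar\theta},\pi_\theta)\le8H^2(\rho_\theta,\rho)$.
\end{Lem}

These lemmata are proved in Appendix \ref{app:lemmata}, independently of the other results.

\appendix

\section{Proofs of the results from Section \ref{sec:main}}

We freely use the chain rule for $\KL$, as well as data processing, joint convexity, and joint weak lower semicontinuity of $\KL$ and $H^2$. We also use the Donsker--Varadhan inequality and Talagrand's inequality \cite{bgl14}:
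\[
\int g\,\dd\beta\le\KL(\beta,\rho)+\log\int e^g\,\dd\rho,\qquad W_2(\beta,\mu_\sigma)\le\sigma\sqrt{2\KL(\beta,\mu_\sigma)}.
\]
Translating the target translates the second coordinate of the coupling. We therefore always take $z=0$ in \eqref{eq:spread}.

\subsection{Proof of Lemma \ref{lem:spread}}

(i) Let $\rho'$ be the law of $Y'$ and let $\ell=\KL(\beta,\rho')<\infty$. Reweight the probability space by $(\dd\beta/\dd\rho')(Y')$. The new probability has relative entropy $\ell$ with respect to the old one. Under the new probability, $Y'\sim\beta$ and the law $\beta_0$ of $Y$ satisfies $\KL(\beta_0,\rho)\le\ell$. By Donsker--Varadhan, the new mean of $\|Y'-Y\|^2$ is at most $\tau^2(\ell+\log2)$. Hence
\[
W_2(\beta,\mu_\sigma)\le W_2(\beta,\beta_0)+W_2(\beta_0,\mu_\sigma)\le(\tau+s)\sqrt{1+\ell}.
\]

(ii) Donsker--Varadhan with reference measure $\rho'$ gives
\begin{equation}
\label{eq:triangle}
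\KL(\beta,\rho)=\KL(\beta,\rho')+\int\log\frac{\dd\rho'}{\dd\rho}\,\dd\beta\le2\KL(\beta,\rho')+\log\int\Big(\frac{\dd\rho'}{\dd\rho}\Big)^2\dd\rho.
\end{equation}
Since $1+\log12\le4$, we get $1+\KL(\beta,\rho)\le4(1+\KL(\beta,\rho'))$.
\myendproof

\subsection{Proofs of Theorems \ref{th:kl} and \ref{th:hel}}
\label{app:stability}

We may assume $s>0$, since the case $s=0$ follows by letting $s\downarrow0$. In Steps 1--4, the target $\rho\in\cS(s)$ has finite support $S$, and $\pi=\pi^\rho=\mu(\dd x)\sfk_x(\dd y)$. For a probability measure $\beta$ on $S$, put
\[
G(\beta)=\KL(\pi^\beta,\pi)-\KL(\beta,\rho).
\]
On the support of $\pi^\beta$, the function $\log(\dd\pi^\beta/\dd\pi)$ is the sum of a function of $y$ and a function of $x$ of at most linear growth. It therefore has the same integral under all $\lambda\in\Pi(\mu,\beta)$. This gives $\KL(\lambda,\pi)=\KL(\lambda,\pi^\beta)+\KL(\pi^\beta,\pi)$, and by the chain rule
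\begin{equation}
\label{eq:G}
G(\beta)=\min_{\lambda\in\Pi(\mu,\beta)}\KL(\lambda,\pi)-\KL(\beta,\rho)=\min_{\lambda\in\Pi(\mu,\beta)}\KL\big(\lambda,\ \beta(\dd y)\pi(\dd x\mid y)\big).
\end{equation}
The last expression and joint convexity of $\KL$ show that $G$ is convex.

\step{Step 1: densities with a bounded second moment.}
We claim that
\begin{equation}
\label{eq:local}
G(\beta)\le\frac{38s}\eps\KL(\beta,\rho)\qquad\text{if }\int\Big(\frac{\dd\beta}{\dd\rho}\Big)^2\dd\rho\le12.
\end{equation}
Let $\Delta=\beta-\rho$ and $\rho_t=\rho+t\Delta$ for $0\le t<1$. Each $\rho_t$ has support $S$. It belongs to $\cS(2s)$ by convexity of the square and Lemma \ref{lem:spread}(ii). Choose a smooth curve $\theta_t$ with $\rho_{\theta_t}=\rho_t$, and put
\[
F(t)=\KL(\pi^{\rho_t},\pi)=\rho_t^\top(\theta_t-\theta_0)-\Phi(\theta_t)+\Phi(\theta_0),\qquad f(t)=\KL(\rho_t,\rho).
\]
By \eqref{eq:hess}, we have $F'(t)=\Delta^\top(\theta_t-\theta_0)$ and $\Delta=\nabla^2\Phi(\theta_t)\dot\theta_t$. Thus $F''(t)=\Delta^\top\dot\theta_t=\cE_{\theta_t}(\dot\theta_t)$. Also $f''(t)=\sum_y\Delta_y^2/\rho_t(y)$. Since the entries of $\Delta$ sum to zero, the Cauchy--Schwarz inequality and Lemma \ref{lem:gap} give
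\[
F''(t)^2\le f''(t)\Var_{\rho_t}(\dot\theta_t)\le(1+38s/\eps)f''(t)F''(t).
\]
Both $F$ and $f$ vanish at zero together with their first derivatives. Hence $F\le(1+38s/\eps)f$ on $[0,1)$. Letting $t\uparrow1$ and using lower semicontinuity proves \eqref{eq:local}.

\step{Step 2: a bound for all densities.}
We claim that, for every $\beta$ on $S$,
\begin{equation}
\label{eq:defective}
G(\beta)\le\frac{16s}\eps\sqrt{\ell(1+\ell)},\qquad \ell=\KL(\beta,\rho).
\end{equation}
Write $\beta(\dd y)\pi(\dd x\mid y)=\widetilde\mu(\dd x)\widetilde\sfk_x(\dd y)$. The kernel $\widetilde\sfk$ has the form \eqref{eq:softmax} on the support of $\beta$. Let $\widetilde m$ be its mean. By the chain rule,
\[
\KL(\widetilde\mu,\mu)+\int\KL(\widetilde\sfk_x,\sfk_x)\,\widetilde\mu(\dd x)=\ell.
\]
Talagrand's inequality provides $X\sim\mu$ and $\widetilde X\sim\widetilde\mu$ with $\E\|X-\widetilde X\|^2\le2\ell$. Given these, draw $Y\sim\widetilde\sfk_{\widetilde X}$. The law $\lambda$ of $(X,Y)$ belongs to $\Pi(\mu,\beta)$. By convexity of $\KL$, and then by convexity of $\phi$,
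\begin{align*}
\KL(\lambda,\pi)&\le\E\,\KL(\widetilde\sfk_{\widetilde X},\sfk_X)\\
&=\E\,\KL(\widetilde\sfk_{\widetilde X},\sfk_{\widetilde X})+\E\big[\eps^{-1}(\widetilde X-X)^\top\widetilde m(\widetilde X)+\phi(X)-\phi(\widetilde X)\big]\\
&\le\ell+\eps^{-1}\,\E(\widetilde X-X)^\top\big(\widetilde m(\widetilde X)-m(X)\big).
\end{align*}
Lemma \ref{lem:mean}, condition \eqref{eq:spread}, and $a\le\sigma\le s$ yield
\[
\|\widetilde m(\widetilde X)-a\widetilde X\|_{L^2}\le6s\sqrt{1+\ell},\qquad\|m(X)-aX\|_{L^2}\le3s,\qquad a\|\widetilde X-X\|_{L^2}\le s\sqrt{2\ell}.
\]
So $\|\widetilde m(\widetilde X)-m(X)\|_{L^2}\le11s\sqrt{1+\ell}$. Now \eqref{eq:defective} follows from \eqref{eq:G}, the Cauchy--Schwarz inequality, and $11\sqrt2\le16$.

\step{Step 3: joining the two bounds.}
We prove that
\begin{equation}
\label{eq:finite}
G(\beta)\le\frac{190s}\eps\KL(\beta,\rho)\qquad\text{for every }\beta\text{ on }S.
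\end{equation}
Let $\ell=\KL(\beta,\rho)$. If $\ell=0$ or $\ell\ge e^{-2}$, this follows from \eqref{eq:defective}. Otherwise put $q=\log(1/\ell)>2$ and $w=\dd\beta/\dd\rho$. The integrand in $\ell=\int(w\log w-w+1)\,\dd\rho$ is nonnegative. For $t\ge e^2$, it is at least $\frac12w\log t$ on $\{w>t\}$. Hence
\[
\beta(w>e^2)\le\ell,\qquad\delta:=\beta(w>1/\ell)\le2\ell/q\le e^{-2}.
\]
Write $\beta=(1-\delta)\beta_1+\delta\beta_2$, where $\beta_1$ and $\beta_2$ are $\beta$ conditioned on $\{w\le1/\ell\}$ and on its complement. The second term is absent if $\delta=0$. We have
\[
\int\Big(\frac{\dd\beta_1}{\dd\rho}\Big)^2\dd\rho=\frac1{(1-\delta)^2}\int_{\{w\le1/\ell\}}w\,\dd\beta\le\frac{e^2+\ell^{-1}\beta(w>e^2)}{(1-e^{-2})^2}\le12.
\]
So \eqref{eq:local} applies to $\beta_1$. Since $\beta_1$ and $\beta_2$ have disjoint supports,
\[
(1-\delta)\KL(\beta_1,\rho)+\delta\KL(\beta_2,\rho)=\ell-\delta\log\delta-(1-\delta)\log(1-\delta)\le\ell+\delta\log(e/\delta).
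\]
Convexity of $G$, together with \eqref{eq:local} for $\beta_1$ and \eqref{eq:defective} for $\beta_2$, gives
\[
G(\beta)\le\frac{38s}\eps\Big((1-\delta)\KL(\beta_1,\rho)+\delta\big(1+\KL(\beta_2,\rho)\big)\Big)\le\frac{38s}\eps\big(\ell+\delta\log(e^2/\delta)\big).
\]
The function $\delta\log(e^2/\delta)$ increases on $[0,1]$, and $2+\log(q/2)\le q$. Therefore
\[
\delta\log(e^2/\delta)\le\frac{2\ell}q\big(2+\log(q/2)+q\big)\le4\ell,
\]
which proves \eqref{eq:finite}.

\step{Step 4: the Hellinger distance.}
Let $\rho'$ have support $S$, let $\alpha$ be arbitrary, and put $\eta=H(\alpha,\mu)+H(\rho',\rho)$. The kernel of $\pi^{\alpha,\rho'}$ has the form \eqref{eq:softmax} for some $\theta$. Since $\pi_\theta$ has the same kernel, $H(\pi^{\alpha,\rho'},\pi_\theta)=H(\alpha,\mu)$. It follows that $H(\rho_\theta,\rho)\le\eta$.

Take $\bar\theta$ from Lemma \ref{lem:obstacle}. Then $H(\pi_{\bar\theta},\pi_\theta)\le3\eta$, and so $H(\rho_{\bar\theta},\rho)\le4\eta$. Since $\rho_{\bar\theta}\le4\rho$,
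\[
\KL(\rho_{\bar\theta},\rho)\le\sum_y\frac{(\rho_{\bar\theta}(y)-\rho(y))^2}{\rho(y)}\le9H^2(\rho_{\bar\theta},\rho)\le144\eta^2.
\]
By \eqref{eq:finite} and $H^2\le\KL$, we get $H(\pi_{\bar\theta},\pi)\le12\eta\sqrt{1+190s/\eps}$. The triangle inequality gives
\begin{equation}
\label{eq:finitehel}
H(\pi^{\alpha,\rho'},\pi)\le16\eta\sqrt{1+190s/\eps}.
\end{equation}

\step{Step 5: general targets.}
Let $Y\sim\rho\in\cS(s)$. Condition \eqref{eq:spread} implies $\int\|y\|^2\dd\beta\le2s^2(1+D+\KL(\beta,\rho))$. Apply this to the measure $\beta$ proportional to $e^{\|y\|^2/(2s^2)}\rho(\dd y)$ on a ball, and let the radius grow. This gives $\E e^{\|Y\|^2/(2s^2)}\le e^{1+D}$.

Take increasing finite sets $S_j\ni0$ with dense union, and measurable nearest-point maps $Q_j:\R^D\to S_j$. Then $\|Q_jy-y\|\le\|y\|$ and $Q_jy\to y$. Let $M_j$ be the Markov kernel that sends $y$ to $Q_jy$ with probability $1-\eta_j$, and otherwise to a uniform point of $S_j$. Draw $Y^{(j)}$ from $M_j(Y,\cdot)$. Then
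\[
\E e^{\|Y^{(j)}-Y\|^2/(4s^2)}\le\E e^{\|Q_jY-Y\|^2/(4s^2)}+\eta_j\max_{y\in S_j}\E e^{\|y-Y\|^2/(4s^2)}.
\]
The first term tends to one by dominated convergence, and the maximum is finite. So we can choose positive $\eta_j\to0$ such that the right-hand side is at most two for large $j$. By Lemma \ref{lem:spread}(i), $\rho M_j\in\cS(3s)$.

The measures $\rho M_j$ and $\rho'M_j$ have support $S_j$ and converge weakly to $\rho$ and $\rho'$. The divergences between them do not exceed those between $\rho$ and $\rho'$. Apply \eqref{eq:finite} and \eqref{eq:finitehel} to them with $3s$ in place of $s$. The couplings converge weakly, so both theorems follow by lower semicontinuity.
\myendproof

\subsection{Proof of Theorem \ref{th:converse}}
\label{app:converse}

If $\tau=\|Y-\E Y\|_{\psi_2}\in(0,\infty)$, Jensen's inequality gives $\E e^{\|Y-\E Y\|^2/(D\tau^2)}\le2$. Hence $\rho\in\cS(\sqrt D\tau)$, and Theorem \ref{th:kl} gives the upper bound in \eqref{eq:twosided}. The case $\tau=0$ is trivial. In Steps 1--3 we assume $K=K(\rho)<\infty$, take $(X,Y)\sim\pi^\rho$, and fix a unit vector $v$.

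\step{Step 1: exponential tails.}
Let $\rho'$ be $\rho$ conditioned on a set $B$ with $\rho(B)>0$. The kernel of $\pi^{\rho'}$ is concentrated on $B$, so
\begin{equation}
\label{eq:sets}
\E\log\frac1{\sfk_X(B)}\le\KL(\pi^{\rho'},\pi^\rho)\le K\log\frac1{\rho(B)}.
\end{equation}
Let $t_0$ be a median of $v^\top Y$. Put $B_0=\{v^\top y\le t_0\}$ and $B=\{v^\top y>t_0+t\}$, where $t>0$ is so large that $\rho(B)\le1/48$. Then $\sfk_X(B_0)\ge1/4$ with probability at least $1/3$, while $\sfk_X(B)\ge1/4$ with probability at most $1/12$. Thus the set $A=\{x:\sfk_x(B)\le\sfk_x(B_0)\}$ has $\mu(A)\ge1/4$.

For $x\in A$, formula \eqref{eq:kernel} gives $\sfk_{x-v}(B)\le e^{-t/\eps}\sfk_{x-v}(B_0)\le e^{-t/\eps}$. By the Cauchy--Schwarz inequality, $\mu(A-v)\ge\mu(A)^2/e$. So \eqref{eq:sets} yields $\rho(B)\le\exp\{-t/(16eK\eps)\}$. As $v$ is arbitrary, $\E\|Y\|^2<\infty$. We may therefore assume $\E Y=0$.

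\step{Step 2: the dual inequality.}
Let $g$ be bounded or linear, and let $\rho'$ have bounded support. Apply Donsker--Varadhan to the kernels of $\pi^{\rho'}$ and $\pi^\rho$, and integrate in $x$:
\[
\E\log\E[e^{g(Y)}\mid X]\ge\int g\,\dd\rho'-\KL(\pi^{\rho'},\pi^\rho)\ge\int g\,\dd\rho'-K\,\KL(\rho',\rho).
\]
Taking $\rho'$ proportional to $e^{g/K}\rho$ on growing balls proves \eqref{eq:dual}. For $g(y)=t\,v^\top y/\eps$ with $t>0$, the left-hand side equals
\[
\E\big[\phi(X+tv)-\phi(X)\big]=\frac1\eps\int_0^t\E\,v^\top m(X+hv)\,\dd h.
\]
This converges absolutely, because $\E\|m(X+hv)\|\le e^{h^2/2}(\E\|Y\|^2)^{1/2}$. Hence $\Psi(\lambda)=\log\E e^{\lambda v^\top Y}$ is finite for all $\lambda$.

\step{Step 3: a doubling argument.}
The vector $\E m(X+hv)$ is the mean of the law $\E\,\sfk_{X+hv}$. By data processing, this law has relative entropy at most $h^2/2$ with respect to $\rho$. Thus $\lambda\,\E v^\top m(X+hv)\le\Psi(\lambda)+h^2/2$ for every $\lambda>0$. Step 2 gives
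\[
K\Psi\Big(\frac t{K\eps}\Big)\le\frac{t\Psi(\lambda)+t^3/6}{\eps\lambda}.
\]
With $t=2K\eps\lambda$, this reads
\[
\frac{\Psi(2\lambda)}{2\lambda}\le\frac{\Psi(\lambda)}\lambda+\frac23K^2\eps^2\lambda.
\]
Apply the inequality at $\lambda/2,\lambda/4,\dots$ and use $\Psi'(0)=0$. We obtain $\Psi(\lambda)\le\frac23K^2\eps^2\lambda^2$. This is \eqref{eq:mgf}, and it implies the lower bound in \eqref{eq:twosided}.

\step{Step 4: examples.}
Isotropic Gaussians attain the lower bound by Theorem \ref{th:kl}. For the upper bound, split $x=(x_1,x_2)$ into two blocks of size $D/2$, and let $\rho$ be the target generated by the potential
\[
\nu=\cN(0,\eps I_{D/2})\otimes\delta_0+\delta_0\otimes\cN(0,\eps I_{D/2}).
\]
Given $X$, a block $j$ is chosen with probability proportional to $e^{\|X_j\|^2/(2\eps)}$. The vector $Y$ equals $X_j+\sqrt\eps\,\xi_j$ on this block and zero on the other, where $\xi$ is an independent standard Gaussian. Thus $\E Y=0$, and $\|Y\|_{\psi_2}\lesssim1$ for $\eps\le1$. Inequality \eqref{eq:sets} with $B=\{y_2=0\}$ gives
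\[
K(\rho)\log2\ge\frac1{2\eps}\E\big(\|X_2\|^2-\|X_1\|^2\big)_+\gtrsim\frac{\sqrt D}\eps.
\]
The last bound holds because $\|X_2\|^2-\|X_1\|^2$ is twice the inner product of two independent standard Gaussian vectors in $\R^{D/2}$.
\myendproof

\subsection{Proof of Corollary \ref{co:equiv}}

(i) For the first inequality, take $\widehat\rho$ to be the terminal marginal of $\widehat\sfP$. For the second, take $\widehat\sfP=\sfP^{\widehat\rho}$ and use Theorem \ref{th:hel}.

(ii) Let $(X,Y)\sim\pi^\rho$. For a bounded function $h$, apply \eqref{eq:dual} to $th$ and expand to second order in $t$. This gives
\[
\Var\,h(Y)\le\kappa(s)\,\E\Var(h(Y)\mid X).
\]
Let $\phi'$ be the normalizer in \eqref{eq:kernel} for $\nu'$, and put $f=\phi'-\phi$ and $\zeta=g(Y)-f(X)$. Then $H^2(\pi^{\rho'},\pi^\rho)\ge\E(1-e^{\zeta/2})^2$.

If $\rho(g=-\infty)\ge1/2$, then $H^2(\rho',\rho)\ge1/2$ and there is nothing to prove. Otherwise let $c\in\R$ be a median of $g(Y)$. Let $\chi$ be the projection of $[-\infty,\infty)$ onto $[-1,1]$, and put $h=\chi(g-c)$. Since zero is a median of $h(Y)$, we have $(\E h(Y))^2\le\Var\,h(Y)$. Therefore
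\[
\E h(Y)^2\le2\kappa(s)\,\E\big(h(Y)-\chi(f(X)-c)\big)^2\le2\kappa(s)\,\E\min\{4,\zeta^2\}\lesssim\kappa(s)\,\E(1-e^{\zeta/2})^2.
\]
Theorem \ref{th:hel} completes the proof.
\myendproof

\subsection{Proof of Theorem \ref{th:rates}}
\label{app:rates}

\step{Step 1: approximation by finite mixtures.}
We use random sampling, in the spirit of \cite{li99}, and moment matching, as in \cite{wu20}. We may assume that the cells are disjoint and lie in the ball of radius $R$. Let $\omega$ be the law of $Z$ conditioned on a cell. Rescale so that $\sigma=1$ and translate so that $\omega$ is centered. Then $\|z\|\le2$ on the cell.

The density of $\omega*\mu$ with respect to $\mu$ is $f=\int f_z\,\omega(\dd z)$, where $f_z(y)=e^{z^\top y-\|z\|^2/2}$. We have
\[
\int f_zf_{z'}\,\dd\mu=e^{z^\top z'},\qquad\int f_z^4\,\dd\mu\le e^{24},\qquad\int f_z^{-2}\,\dd\mu\le e^{12}.
\]
If $\omega'$ is another mixing measure on the cell, with corresponding density $f'$, then $\KL(\omega*\mu,\omega'*\mu)\le\int(f-f')^2/f'\,\dd\mu$.

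First let $\omega'$ be the empirical measure of $l$ independent draws from $\omega$. The Cauchy--Schwarz inequality, the fourth moment bound for sample means, and convexity of $t^{-2}$ give
\[
\E\int\frac{(f-f')^2}{f'}\,\dd\mu\le\Big(\E\int(f-f')^4\dd\mu\Big)^{1/2}\Big(\E\int(f')^{-2}\dd\mu\Big)^{1/2}\lesssim\frac1l.
\]

Next let $\rho\in\cP_{d,p}$ and $j=\lceil\log_2n\rceil$. Polynomials of degree at most $j$, restricted to the cell, form a space of dimension at most $(pj+1)^d\le(3p\log n)^d$. By Tchakaloff's theorem \cite{bayer06}, there is a probability measure $\omega'$ on at most this many points of the cell with the same moments as $\omega$ up to degree $j$. It is centered, so $f'\ge e^{-2}$ by Jensen's inequality. Moreover,
\[
\int(f-f')^2\dd\mu=\iint e^{z^\top z'}\,\dd(\omega-\omega')^{\otimes2}\le4\sum_{i>j}\frac{4^i}{i!}\lesssim2^{-j}\le\frac1n.
\]

Now combine the cells by joint convexity. We obtain a mixture $\widetilde\rho=\sum_{i=1}^Mw_i\,\cN(z_i,\sigma^2I_D)$ with $\|z_i\|\le R$ and $\KL(\rho,\widetilde\rho)\lesssim\delta_M$, where
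\begin{equation}
\label{eq:approx}
M=Nl,\quad\delta_M=1/l\quad\text{for }\cP;\qquad M=N\lfloor(3p\log n)^d\rfloor,\quad\delta_M=1/n\quad\text{for }\cP_{d,p}.
\end{equation}

\step{Step 2: localizing the noise level.}
Let $n_1=\lceil n/2\rceil$, and let $\widehat\sigma$ be the projection of $(\sum_{i\le n_1}\|Y_i\|^2/(n_1D))^{1/2}$ onto $[\sigma_{\min},R]$. By Gaussian concentration, $(\sum_{i\le n_1}\|\xi_i\|^2)^{1/2}$ is within $2\sqrt{n_1}$ of $\sqrt{n_1D}$ with probability at least $1-2e^{-n/4}$. On this event, the triangle inequality shows that $\sigma$ belongs to
\[
I=\big\{\varsigma\in[\sigma_{\min},R]:|\varsigma-\widehat\sigma|\le3R/\sqrt D\big\}.
\]
Consider any mixture of the laws $\cN(z,\varsigma^2I_D)$ with $\|z\|\le R$ and $\varsigma\in I$. It is the law of $\widehat\sigma\xi+Z'$, where $\|Z'\|\le R+3R\|\xi\|/\sqrt D$. The $\psi_2$-norm of the last variable is at most $8R$. By Lemma \ref{lem:spread}(i), every such mixture belongs to $\cS(10R)$.

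\step{Step 3: the estimate.}
Suppose $M\le n$. Let $\cF$ consist of the mixtures $\sum_{i=1}^Mw_i'\,\cN(z_i',\varsigma^2I_D)$ with the following parameters. The weights are multiples of $1/(Mn)$. The centers lie in a minimal $(\sigma_{\min}/\sqrt n)$-net of the ball of radius $R$. The number $\varsigma$ lies in the grid in $I$ with step $\sigma_{\min}/\sqrt{nD}$ that contains the right endpoint. Then $\log|\cF|\lesssim MDL$.

If $\sigma\in I$, there is $\rho'\in\cF$ with
\[
w_i'\ge(1-1/n)w_i,\qquad\|z_i'-z_i\|\le\sigma/\sqrt n,\qquad0\le\varsigma-\sigma\le\sigma/\sqrt{nD}.
\]
The Cauchy--Schwarz inequality and Gaussian integration give
\[
\int\Big(\frac{\dd\widetilde\rho}{\dd\rho'}\Big)^2\dd\rho'\le\sum_{i:\,w_i>0}\frac{w_i^2}{w_i'}\Big(1-\big(1-\sigma^2/\varsigma^2\big)^2\Big)^{-D/2}\exp\Big\{\frac{\|z_i-z_i'\|^2}{2\varsigma^2-\sigma^2}\Big\}\le\frac{n\,e^{1/n}}{n-1}\Big(1-\frac4{nD}\Big)^{-D/2}.
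\]
As $n\ge8$, the logarithm of the right-hand side is $\lesssim1/n$. Inequality \eqref{eq:triangle} then yields $\KL(\rho,\rho')\lesssim\delta_M+1/n$.

Put the uniform prior on $\cF$ and use the remaining $n_2=n-n_1$ observations. Let $\widehat\rho$ be the average of the Bayes predictive distributions based on the first $0,1,\dots,n_2$ of them. The chain rule and convexity give the bound of Yang and Barron \cite{yang99}:
\[
\E\big[\KL(\rho,\widehat\rho)\mid\widehat\sigma\big]\le\min_{\rho'\in\cF}\KL(\rho,\rho')+\frac{\log|\cF|}{n_2+1}.
\]
If $\sigma\notin I$, joint convexity still gives $\KL(\rho,\widehat\rho)\le3DR^2/\sigma_{\min}^2$. Since $n\ge8DL$, this event contributes $\lesssim1/n$ to the risk. Hence $\E\,\KL(\rho,\widehat\rho)\lesssim\delta_M+MDL/n$.

By Step 2, $\widehat\rho$ always belongs to $\cS(10R)$. Theorem \ref{th:kl} gives
\[
\E\,\KL(\sfP^\rho,\sfP^{\widehat\rho})\lesssim(1+R/\eps)\big(\delta_M+MDL/n\big).
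\]
For (i), take $l=\lceil\sqrt{n/(NDL)}\rceil$ in \eqref{eq:approx}, so that $M\le n$. For (ii), use the second choice in \eqref{eq:approx} if it has $M\le n$. Otherwise (ii) follows from (i).

\step{Step 4: the lower bound.}
The targets $\rho_z=\cN(z,R^2I_D)$ with $\|z\|\le R$ belong to $\cP_{d,p}$. Define $r$ and $a$ by \eqref{eq:r} with $\sigma=R$. The kernel of $\pi^{\rho_z}$ is $\cN(z+ax,R^2(1-r^2)I_D)$, because this kernel has the form \eqref{eq:kernel} and maps $\mu$ to $\rho_z$. Since $1/(1-r^2)\ge\max\{1,R/\eps\}$,
\[
H^2(\sfP^{\rho_z},\sfP^{\rho_{z'}})=2-2\exp\Big\{-\frac{\|z-z'\|^2}{8R^2(1-r^2)}\Big\}\gtrsim\min\Big\{1,\Big(1+\frac R\eps\Big)\frac{\|z-z'\|^2}{R^2}\Big\}.
\]
Given $\widehat\sfP$, let $\widehat z$ minimize $H(\widehat\sfP,\sfP^{\rho_z})$ over the ball. Then $H(\sfP^{\rho_{\widehat z}},\sfP^{\rho_z})\le2H(\widehat\sfP,\sfP^{\rho_z})$. The Fano and Le Cam bounds for a Gaussian mean \cite[Chapter 2]{tsybakov09} provide an absolute constant $c>0$ and a point $z$ in the ball such that $\|\widehat z-z\|^2\ge cR^2\min\{1,D/n\}$ with probability at least $c$. This proves (iii).
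\myendproof

\section{Proof of Lemma \ref{lem:tensor}}
\label{app:tensor}

We use Marton's sequential coupling \cite{marton96}. By induction, it suffices to take $J=2$. Uniqueness gives $\pi^\rho=\pi^{\rho_1}\otimes\pi^{\rho_2}$. Let $\KL(\rho',\rho)<\infty$, and let $\rho_1'$ be the first marginal of $\rho'$.

Draw $(X_1,Y_1)\sim\pi^{\rho_1'}$ and then $(X_2,Y_2)\sim\pi^{\rho'(\cdot\mid Y_1)}$. Conditionally on $(X_1,Y_1)$, the vector $X_2$ is standard Gaussian. So the joint law $\lambda$ belongs to $\Pi(\mu,\rho')$. By the chain rule,
\[
\KL(\lambda,\pi^\rho)\le K(\rho_1)\KL(\rho_1',\rho_1)+K(\rho_2)\,\E\,\KL\big(\rho'(\cdot\mid Y_1),\rho_2\big)\le\max_jK(\rho_j)\,\KL(\rho',\rho).
\]
We may assume that this bound is finite. The restriction of $\pi^\rho$ to $\{(x,y):(\dd\rho'/\dd\rho)(y)>0\}$ is equivalent to $\mu\otimes\rho'$, and $\pi^{\rho'}$ has a product density with respect to it. A coupling with a product density minimizes the relative entropy whenever the minimum is finite \cite[Proposition 2.2]{ghosal22}. Hence $\KL(\pi^{\rho'},\pi^\rho)\le\KL(\lambda,\pi^\rho)$.
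\myendproof

\section{Proofs of the results from Section \ref{sec:insights}}
\label{app:lemmata}

\subsection{Proof of Lemma \ref{lem:mean}}

For $\sigma=0$ the claim follows from Jensen's inequality. Let $\sigma>0$, $W=W_2(\beta,\mu_\sigma)$, and $\lambda=\alpha(\dd x)\sfk_x(\dd y)$. Let $\Gamma\in\Pi(\mu,\mu_\sigma)$ be the Gaussian coupling with conditional laws
\[
\Gamma(\dd y\mid x)=\cN\big(ax,\sigma^2(1-r^2)I_D\big),\qquad\Gamma_y:=\Gamma(\dd x\mid y)=\cN\big(ry/\sigma,(1-r^2)I_D\big).
\]
For a coupling $\lambda'$ with second marginal $\beta'$, put
\[
J(\lambda')=\int\KL\big(\lambda'(\cdot\mid y),\Gamma_y\big)\,\beta'(\dd y).
\]

\step{Step 1: optimality of $\lambda$.}
By \eqref{eq:r}, the mixed term in the log-density of $\Gamma_y$ is $x^\top y/\eps$. So the log-density of $\lambda$ with respect to $\beta(\dd y)\Gamma_y(\dd x)$ is the sum of $\log(\dd\alpha/\dd\mu)(x)$, a function of $x$ of at most quadratic growth, and a function of $y\in S$. Each term is integrable because $\ell<\infty$. Hence, for all $\lambda'\in\Pi(\alpha,\beta)$,
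\[
J(\lambda')=\KL(\lambda',\lambda)+J(\lambda)\ge J(\lambda).
\]

\step{Step 2: changing the second marginal.}
If a law $\omega$ has mean $\bar\omega$, then
\begin{equation}
\label{eq:pyth}
\KL\big(\omega,\cN(z,tI_D)\big)=\KL\big(\omega,\cN(\bar\omega,tI_D)\big)+\frac{\|\bar\omega-z\|^2}{2t}.
\end{equation}
It follows that
\[
\sqrt{\KL(\omega,\Gamma_{y'})}\le\sqrt{\KL(\omega,\Gamma_y)}+c\|y-y'\|,\qquad c=\frac r{\sigma\sqrt{2(1-r^2)}}.
\]
Let $(X,Y)\sim\lambda_1\in\Pi(\alpha,\beta_1)$. Draw $Y'\sim\beta_2$, conditionally independent of $X$ given $Y$, so that $(Y,Y')$ is optimal for $W_2$. Let $\lambda_2$ be the law of $(X,Y')$. Convexity of $\KL$ gives $J(\lambda_2)\le\E\,\KL(\lambda_1(\cdot\mid Y),\Gamma_{Y'})$. By Minkowski's inequality,
\begin{equation}
\label{eq:glue}
\sqrt{J(\lambda_2)}\le\sqrt{J(\lambda_1)}+c\,W_2(\beta_1,\beta_2).
\end{equation}

\step{Step 3: conclusion.}
Let $\lambda_0=\alpha(\dd x)\Gamma(\dd y\mid x)$, with second marginal $\beta_0$. The chain rule gives $\ell=\KL(\lambda_0,\Gamma)=\KL(\beta_0,\mu_\sigma)+J(\lambda_0)$. Thus $J(\lambda_0)\le\ell$ and $W_2(\beta_0,\beta)\le\sigma\sqrt{2\ell}+W$. By \eqref{eq:glue} and Step 1,
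\[
\sqrt{J(\lambda)}\le\sqrt\ell+c\big(W+\sigma\sqrt{2\ell}\big).
\]
Apply Step 2 once more, with $(X,Y)\sim\lambda$ and $\beta_2=\mu_\sigma$. The resulting coupling $\lambda_2$ satisfies $J(\lambda_2)=\KL(\lambda_2,\Gamma)$. Conditioning on $X$ and using \eqref{eq:pyth}, we get
\[
\|\E[Y'\mid X]-aX\|_{L^2}\le\sigma\sqrt{2(1-r^2)J(\lambda_2)}\le\sigma\sqrt{2\ell}+r\big(2W+\sigma\sqrt{2\ell}\big).
\]
Finally, $\|m(X)-\E[Y'\mid X]\|_{L^2}\le\|Y-Y'\|_{L^2}=W$ and $r<1$.
\myendproof

\subsection{Proof of Lemma \ref{lem:gap}}

Expectations and the norm $\|\cdot\|_2$ in this proof refer to $\mu$. Let $\cA=\Delta-x^\top\nabla$ be the Ornstein--Uhlenbeck generator. We use three standard facts \cite{bgl14,cfm04}.
\begin{enumerate}
\item[(a)] For $u\in C_c^\infty(\R^D)$, one has $\|\cA u\|_2^2=\|\nabla u\|_2^2+\|\nabla^2u\|_2^2$.
\item[(b)] The functions $\cA u$, $u\in C_c^\infty(\R^D)$, are dense in the mean-zero subspace of $L^2(\mu)$.
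\item[(c)] If $h$ is Lipschitz and $\|h\|_2=1$, then $\KL(h^2\mu,\mu)\le2\|\nabla h\|_2^2$.
\end{enumerate}
Fix a nonzero $u\in C_c^\infty(\R^D)$. Let $\sigma\le s$ be the parameter in \eqref{eq:spread} for $\rho_\theta$, and put $w(x)=m(x)-ax$.

\step{Step 1: a weighted bound on $w$.}
Let $\alpha$ have density $\|\nabla u\|^2/\|\nabla u\|_2^2$ with respect to $\mu$. By (c),
\[
\ell:=\KL(\alpha,\mu)\le2\|\nabla^2u\|_2^2/\|\nabla u\|_2^2.
\]
The second marginal $\beta$ of $\alpha(\dd x)\sfk_x(\dd y)$ satisfies $\KL(\beta,\rho_\theta)\le\ell$. Lemma \ref{lem:mean} and \eqref{eq:spread} give $\|w\|_{L^2(\alpha)}\le6s\sqrt{1+\ell}$. Together with (a), this yields
\begin{equation}
\label{eq:weighted}
\big(\E\|w\|^2\|\nabla u\|^2\big)^{1/2}\le6s\big(\|\nabla u\|_2^2+2\|\nabla^2u\|_2^2\big)^{1/2}\le9s\|\cA u\|_2.
\end{equation}

\step{Step 2: integration by parts.}
Gaussian integration by parts gives
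\[
\E\sum_{i,j}\partial_iw_j\,\partial_iu\,\partial_ju=-\E\big[(w^\top\nabla u)\,\cA u+w^\top\nabla^2u\,\nabla u\big].
\]
Since $\nabla m=aI_D+\nabla w$, we deduce from \eqref{eq:weighted} and (a) that
\begin{equation}
\label{eq:ibp}
\E\,\nabla u^\top\nabla m\,\nabla u\le a\|\nabla u\|_2^2+9s\|\cA u\|_2\big(\|\cA u\|_2+\|\nabla^2u\|_2\big)\le19s\|\cA u\|_2^2.
\end{equation}

\step{Step 3: duality.}
Let $f(x)=\sum_yg_y\sfk_x(y)$. Differentiating \eqref{eq:softmax}, we get $\nabla f=\Cov_{\sfk_x}(g,Y)/\eps$ and $\nabla m=\Cov_{\sfk_x}(Y)/\eps$. The Cauchy--Schwarz inequality under $\sfk_x$ gives
\[
(\nabla f^\top\nabla u)^2\le\eps^{-1}\Var_{\sfk_x}(g)\ \nabla u^\top\nabla m\,\nabla u.
\]
Therefore, by \eqref{eq:ibp},
\[
|\E f\cA u|=|\E\nabla f^\top\nabla u|\le\big(19s\,\cE_\theta(g)/\eps\big)^{1/2}\|\cA u\|_2.
\]
By (b), $\Var_\mu(f)\le19s\,\cE_\theta(g)/\eps$. It remains to note that $\Var_{\rho_\theta}(g)=\cE_\theta(g)+\Var_\mu(f)$.
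\myendproof

\subsection{Proof of Lemma \ref{lem:obstacle}}

Maximize $4\rho^\top\vartheta-\Phi(\vartheta)$ over all $\vartheta\in\R^S$ with $\vartheta\le\theta$ coordinatewise. Since $\mu$ is centered, $\Phi(\vartheta)\ge\max_y\vartheta_y\ge\rho^\top\vartheta$. So the objective is at most $3\rho^\top\vartheta$, and it tends to $-\infty$ as $\|\vartheta\|\to\infty$ in the feasible set. Let $\bar\theta$ be a maximizer, and put $A=\{y:\bar\theta_y<\theta_y\}$. The first-order conditions say that $\rho_{\bar\theta}\le4\rho$, with equality on $A$.

Since $\phi_{\bar\theta}\le\phi_\theta$, we have $\pi_{\bar\theta}\ge\pi_\theta$ on $\R^D\times(S\setminus A)$. This has two consequences. First, $4\rho(A)=\rho_{\bar\theta}(A)\le\rho_\theta(A)$, so that
\[
H(\rho_\theta,\rho)\ge\sqrt{\rho_\theta(A)}-\sqrt{\rho(A)}\ge\tfrac12\sqrt{\rho_\theta(A)}.
\]
Second,
\[
H^2(\pi_{\bar\theta},\pi_\theta)\le\int|\dd\pi_{\bar\theta}-\dd\pi_\theta|=2\int(\dd\pi_\theta-\dd\pi_{\bar\theta})_+\le2\rho_\theta(A).
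\]
Combining the two bounds proves the lemma.
\myendproof

\end{document}
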